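# The Exact Average Dwell-Time for a Separation Principle in Switched Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback stabilization is studied for switched nonlinear plants whose two design problems have been solved separately: a state feedback stabilizes the plant under arbitrary switching, and the error of an observer has a common input-to-state stability (ISS) Lyapunov function. In each mode, the feedback is also ISS with respect to measurement errors. The corresponding Lyapunov functions have a decay function $\psi$ of at most linear growth, and a jump bound $\chi$ at switching times. We determine the average dwell-time that such data require in the worst case. It is a number $\zeta_\infty$, obtained from the integral bound of Zhang and Tanwani by replacing the supremum over all levels with a limit at infinity. Above $\zeta_\infty$, the observer-based controller is globally stabilizing, with or without event-based sampling. For each pair $(\psi,\chi)$, we construct a smooth, non-analytic, two-mode plant which no deterministic output feedback stabilizes below $\zeta_\infty$ once the chatter bound is large enough. If $\chi(s)/s\to\infty$, however slowly, no dwell-time suffices for this plant. A polynomial example shows a similar obstruction under arbitrarily small disturbances.

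**Keywords:** Switched systems, input-to-state stability, separation principle, average dwell-time, output feedback, event-based control.

## 1. Introduction

Observer-based control rests on the separation principle, according to which a state feedback and an observer can be designed independently and then connected. For a single nonlinear system, the connection is globally stable when the feedback is *input-to-state stable* (ISS) with respect to measurement errors, because the closed loop is then a cascade (Sontag, 1989). For switched linear systems, a separation principle holds under arbitrary switching (Blanchini et al., 2009). This article asks what remains true when the plant is both switched and nonlinear.

Average dwell-time conditions go back to Hespanha and Morse (1999), and were extended to ISS by Vu et al. (2007). Zhang and Tanwani (2019) treat switched cascades and sampled observer-based controllers. If the Lyapunov functions of the modes have decay function $\psi$ and jump bound $\chi$, their sampled-data result requires an average dwell-time larger than

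$$
\zeta^*:=\sup_{s>0}\Theta(s),\qquad \Theta(s):=\int_s^{\chi(s)}\frac{dr}{\psi(r)}. \tag{1}
$$

Integrals of this type also appear in (Dashkovskiy and Mironchenko, 2013) and (Liu et al., 2022). On the side of necessity, Della Rossa and Tanwani (2022, 2024) give instability results and converse Lyapunov theorems. These concern a given closed loop, and do not say what another controller could achieve.

For nonswitched plants, a decaying error can destabilize an exponentially stable loop (Teel and Hespanha, 2004), and finite escape times can prevent global output feedback stabilization (Mazenc et al., 1994). Separation is recovered semiglobally under observability hypotheses (Teel and Praly, 1994; Andrieu et al., 2024), and also under contraction hypotheses (Gokhale et al., 2026). The obstruction found here is of a different kind. Each mode of our plant is asymptotically stable for every input, and yet stabilization fails on a fixed compact set of initial states.

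The bound (1) ignores how well the feedback and the observer tolerate switching on their own. When both work under arbitrary switching, one may suspect that it is an artifact of the proof, or of the controller structure. The first part of this article confirms this in part: $\zeta^*$ can then be replaced by a number $\zeta_\infty\le\zeta^*$ which depends only on the behavior of the data at infinity. It can happen that $\zeta^*=\infty$ and $\zeta_\infty=0$.

The second part contains the main result, which is that no further improvement is possible. For any data $(\psi,\chi)$, we construct a plant satisfying all the hypotheses with the following property. Below $\zeta_\infty$, there is a switching signal for which one divergent output is consistent with *every* input. A controller that receives this output has no way of preventing it.

The article is organized as follows. Section 2 states the hypotheses and the problem. Sufficiency of the new bound is proved in Section 3, and its optimality in Section 4. A polynomial example is given in Section 5, and Section 6 concludes.

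## 2. Preliminaries

We use the classes $\mathcal K_\infty$ and $\mathcal{KL}$ in their usual sense, and $\chi^N$ denotes the $N$-fold composition of $\chi$. A *switching signal* is a right-continuous map $\sigma$ from $[0,\infty)$ to a finite set $\mathcal P$, with finitely many switches on bounded intervals. We write $\sigma\in\mathcal S(\tau_a,N_0)$ if the number of switches in each interval $(s,t]$ satisfies

$$
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}.
$$

Here $\tau_a>0$ is the average dwell-time and $N_0\ge1$ is the chatter bound.

### 2.1. System Class

The plant and the observer-based controller are

$$
\dot x=f_{c,\sigma}(x,u),\qquad y=h_\sigma(x), \tag{2}
$$

$$
\dot z=f_{o,\sigma}(z,u,y),\qquad u=k_\sigma(z). \tag{3}
$$

All maps are locally Lipschitz and vanish at the origin, and $e:=z-x$. A pair $\psi,\chi\in\mathcal K_\infty$ is *admissible* if there is $c_0>0$ such that $\psi(s)\le c_0s$ and $\chi(s)>s$ for all $s>0$. The functions $V_o$ and $V_{c,p}$ below are continuously differentiable, positive definite and radially unbounded.

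**(H1)** There exist $V_o$ and $\alpha_o,\gamma_o\in\mathcal K_\infty$ such that, for all $p,x,z,u,d_y$,
$$
\langle\nabla V_o(e),\,f_{o,p}(z,u,h_p(x)+d_y)-f_{c,p}(x,u)\rangle\le-\alpha_o(V_o(e))+\gamma_o(|d_y|).
$$

**(H2)** There exist $V_{c,p}$, $p\in\mathcal P$, and $\gamma_c\in\mathcal K_\infty$ such that, for all $p,q,x,d$,
$$
\langle\nabla V_{c,p}(x),\,f_{c,p}(x,k_p(x+d))\rangle\le-\psi(V_{c,p}(x))+\gamma_c(|d|),\qquad V_{c,q}(x)\le\chi(V_{c,p}(x)).
$$

**(H3)** There exists $\beta_0\in\mathcal{KL}$ such that the solutions of $\dot x=f_{c,\sigma}(x,k_\sigma(x))$ satisfy $|x(t)|\le\beta_0(|x(0)|,t)$ for every switching signal.

Hypothesis (H1) is condition (L4) of Zhang and Tanwani (2019) with a mode-independent function and $\alpha_o\in\mathcal K_\infty$. Their condition (L5) gives (H2), with the pair $(\psi,\chi)$ used in their Theorem 2. Hypothesis (H3) is additional. Together, (H1) and (H3) say that neither design needs any dwell-time by itself.

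### 2.2. Problem Formulation

An *output feedback* is any deterministic rule which assigns to a pair $(\sigma,y)$ a measurable input on some interval $[0,T)$, $T\le\infty$. No regularity, finite dimensionality or causality is imposed. A closed-loop solution is a solution of (2) whose input is the one assigned to its output. The rule is *stabilizing* over a class of switching signals if, for each signal in the class, closed-loop solutions exist from every initial state, and all of them extend to $[0,\infty)$ and converge to zero.

**Problem 1.** Given an admissible pair, find the infimum of those $\tau_a$ for which every plant satisfying (H1)–(H3) has, for each $N_0$, a stabilizing output feedback over $\mathcal S(\tau_a,N_0)$.

We will show that the answer is

$$
\zeta_\infty:=\lim_{N\to\infty}\ \liminf_{s\to\infty}\ \max_{s\le s'\le\chi^N(s)}\Theta(s')\ \in[0,\infty]. \tag{4}
$$

The outer limit exists because the expression is nondecreasing in $N$. Moreover,

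$$
\liminf_{s\to\infty}\Theta(s)\le\zeta_\infty\le\limsup_{s\to\infty}\Theta(s)\le\zeta^*,
$$

so $\zeta_\infty=\lim_{s\to\infty}\Theta(s)$ whenever this limit exists.

## 3. Stability Above the Threshold

### 3.1. Sampling Algorithm

As in (Zhang and Tanwani, 2019), the observer receives a held sample $y_d$ of $y$, and the input is $u=k_\sigma(z_d)$, where $z_d$ is a held sample of $z$. Both samples are refreshed at $t=0$ and at switching times. In place of their dynamic filters we use a decaying threshold, as in (Seyboth et al., 2013):

$$
\dot\eta=-\eta,\quad \eta(0)>0;\qquad y_d^+=y\ \text{ if }|y-y_d|\ge\eta;\qquad z_d^+=z\ \text{ if }|z-z_d|\ge\eta. \tag{5}
$$

### 3.2. Stability Analysis

**Theorem 1.** *Let (H1)–(H3) hold with an admissible pair, and let $\tau_a>\zeta_\infty$ and $N_0\ge1$. There exists $\beta\in\mathcal{KL}$ such that, for each $\sigma\in\mathcal S(\tau_a,N_0)$, the solutions of (2), (3), (5) are defined on $[0,\infty)$, have finitely many samples on bounded intervals, and satisfy*
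$$
|(x(t),z(t))|\le\beta\big(|(x(0),z(0),\eta(0))|,t\big).
$$
*The same estimate, with $\eta(0)=0$, holds without sampling.*

**Remark 1.** The dwell-time is used only to keep solutions bounded. Convergence then follows from the familiar converging-input converging-state argument (Sontag, 2003).

*Proof.* Let $|(x(0),z(0),\eta(0))|\le\rho$, and consider a solution on its maximal interval.

*Step 1 – Measurement error.* By (H1), $e$ satisfies an ISS estimate with respect to $y_d-y$, uniformly in $\sigma$ and $u$. Both sampling errors are at most $\rho\,\mathrm e^{-t}$. Applying the ISS estimate on $[0,t/2]$ and on $[t/2,t]$, we obtain $\beta_1\in\mathcal{KL}$ such that $d:=z_d-x$ satisfies $|d(t)|\le\beta_1(\rho,t)$.

*Step 2 – Boundedness.* Choose $\lambda\in(0,1)$, a number $\zeta$ and an integer $N\ge1$ with

$$
\zeta_\infty<\zeta<\lambda\tau_a,\qquad N(\lambda\tau_a-\zeta)>\lambda\tau_aN_0 .
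$$

Put $V(t):=V_{c,\sigma(t)}(x(t))$. By (4), there are arbitrarily large $s$ such that $\Theta\le\zeta$ on $[s,\chi^N(s)]$. Fix one, depending on the solution only through $\rho$, such that $V(0)\le s$ and $(1-\lambda)\psi(s)\ge\gamma_c(\beta_1(\rho,0))$. Between switches, we then have $\dot V\le-\lambda\psi(V)$ whenever $V\ge s$.

Suppose that $V$ exceeds $\chi^N(s)$. It first does so at a switching time $t_1$. Let $t_0\le t_1$ be the last switching time with $V(t_0^-)\le s$, and let $n:=N_\sigma(t_1,t_0)$. Then $V>s$ on $[t_0,t_1]$ and $V(t_0)\le\chi(s)$. Since $\chi^N(s)<V(t_1)\le\chi^{n+1}(s)$, we have $n\ge N$. Each of these $n$ jumps starts in $[s,\chi^N(s)]$, so

$$
0<\int_{V(t_0)}^{V(t_1)}\frac{dr}{\psi(r)}\le n\zeta-\lambda(t_1-t_0)\le n\zeta-\lambda\tau_a(n-N_0)<0 .
$$

This contradiction shows that $|x|$ and $|z|$ are bounded by some $R(\rho)$. Between switches, $y$ and $z$ are therefore Lipschitz in time. As $\eta$ is bounded away from zero on bounded intervals, the samples do not accumulate, and the solution is defined on $[0,\infty)$.

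*Step 3 – Convergence.* Given $R\ge\varepsilon>0$, choose $T>0$ with $\beta_0(R,T)\le\varepsilon/2$. By Gronwall's inequality, there is $\delta>0$, independent of $\sigma$, with the following property. If $|x(t_0)|\le R$ and $|d|\le\delta$ on $[t_0,\infty)$, then on $[t_0,t_0+T]$ the state stays within $\varepsilon/2$ of the solution with $d=0$ issued from $x(t_0)$. In particular $|x(t_0+T)|\le\varepsilon$, and by iteration

$$
|x(t)|\le\beta_0(R,0)+\varepsilon\quad(t\ge t_0),\qquad |x(t)|\le\beta_0(\varepsilon,0)+\varepsilon\quad(t\ge t_0+T).
$$

Taking $R=R(\rho)$, and $t_0$ with $\beta_1(\rho,t_0)\le\delta$, gives uniform attractivity. Taking $R=\varepsilon$, $t_0=0$ and $\rho$ small gives uniform stability. Together with Steps 1 and 2, these properties yield the $\mathcal{KL}$ estimate. Without sampling, the proof is the same with $d=e$. ∎

## 4. Optimality Over All Output Feedbacks

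**Theorem 2.** *For every admissible pair $(\psi,\chi)$ there is a system (2)–(3) with two modes, $C^\infty$ maps, and $(x,u,y)\in\mathbb R^{20}\times\mathbb R^{16}\times\mathbb R^2$, which has the following properties.*

*(i) Hypotheses (H1)–(H3) hold, with $V_o(e)=|e|^2$, $\alpha_o(s)=s$ and $\gamma_o(s)=16s^2$. In addition, $\langle\nabla V_{c,p}(x),f_{c,p}(x,u)\rangle\le-\psi(V_{c,p}(x))$ for every $u$.*

*(ii) For each $\tau_a\in(0,\zeta_\infty)$, there exist $N_0$, a signal $\sigma\in\mathcal S(\tau_a,N_0)$, a compact set $X_0$, and a function $y^*$ with $|y^*(t)|\to\infty$, such that every measurable input produces the output $y^*$ from some initial state in $X_0$. If $\tau_a<\liminf_{s\to\infty}\Theta(s)$, one can take $N_0=1$.*

**Corollary 1.** *The answer to Problem 1 is $\zeta_\infty$.*

*Proof.* Theorem 1 covers $\tau_a>\zeta_\infty$. For $\tau_a<\zeta_\infty$, take any output feedback and apply Theorem 2(ii) to the input that it assigns to $(\sigma,y^*)$, extended by zero if necessary. The resulting closed-loop solution either has a bounded domain or diverges. ∎

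The set $X_0$ does not depend on the controller, so semiglobal stabilization is impossible as well.

**Remark 2.** Three cases show how $\zeta_\infty$ compares with $\zeta^*$.

- *Linear data.* If $\psi(s)=as$ and $\chi(s)=\mu s$ with $\mu>1$, then $\zeta_\infty=\zeta^*=(\ln\mu)/a$. Neither (H3) nor a change of controller improves the classical bound.
- *Super-linear jumps.* If $\chi(s)/s\to\infty$, then $\Theta(s)\ge c_0^{-1}\ln(\chi(s)/s)\to\infty$. A single plant then defeats every output feedback for every dwell-time, already with $N_0=1$.
- *Slow decay at the origin.* If $\psi(s)=s^2/(1+s)$ and $\chi(s)=s+\min\{s,\sqrt s\}$, then $\Theta(s)=\ln(\chi(s)/s)+1/s-1/\chi(s)$. Here $\zeta^*=\infty$ and $\zeta_\infty=0$.

The plant has a measured planar part and an unmeasured contracting part. Switching can destabilize the planar part only while a certain rotation is on. The unmeasured part acts as a lock: the rotation is off when the input reproduces the successive digits of a hidden number. A state feedback can read these digits, but for any given input there is a number all of whose digits are missed. This last step is Cantor's diagonal argument.

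Throughout this section, $H:\mathbb R\to[0,1]$ is smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. We also use the fact that a locally bounded function on $[0,\infty)$ has a smooth nondecreasing majorant which is constant near zero.

### 4.1. The Planar Subsystem

We first normalize the decay rate, using the transformation of Praly and Wang (1996). Let $\psi_1\ge\psi$ be continuous, equal to $\psi$ on $[1,\infty)$, and equal to $(c_0+2)s$ near zero. Define

$$
\varphi(s):=\exp\int_1^s\frac{dr}{\psi_1(r)},\qquad \bar\chi:=\varphi\circ\chi\circ\varphi^{-1}.
$$

Then $\varphi$ is a $C^1$ diffeomorphism of $(0,\infty)$, and $\varphi^{-1}(s)$ is a multiple of $s^{c_0+2}$ near zero. For $s\ge1$,

$$
\Theta(\varphi^{-1}(s))=\ln\big(\bar\chi(s)/s\big). \tag{6}
$$

Next we smooth $\bar\chi$, leaving a small margin. Since $\bar\chi(s)>s$, this homeomorphism of $(0,\infty)$ is conjugate to a translation. It therefore has an increasing continuous compositional square root $\bar\chi_{1/2}$, with $s<\bar\chi_{1/2}(s)<\bar\chi(s)$. The increasing function $g_0(s):=\max\{\bar\chi_{1/2}(s),\frac{s}{1+s}\bar\chi(s)\}$ satisfies

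$$
s<g_0(s)<\bar\chi(s),\qquad g_0\circ g_0\ge\bar\chi,\qquad \lim_{s\to\infty}g_0(s)/\bar\chi(s)=1. \tag{7}
$$

Choose a smooth $g_1$ on $(0,\infty)$ with $g_1'>0$ and $g_0<g_1<\bar\chi$. It suffices to interpolate $(g_0+\bar\chi)/2$ affinely on a fine, locally finite grid and round the corners. Put

$$
g(s):=s+H(s-2)\,(g_1(s)-s).
$$

Then $g'>0$ and $s\le g(s)\le\bar\chi(s)$. Also, $g$ is the identity on $[0,2]$, and $g>g_0$ on $[3,\infty)$.

For $s\ge3$, let $\ell(s):=\max\{g^{-1}(g_0(s)),s-1\}<s$. Choose a smooth, positive, nondecreasing function $\Omega$, constant near zero, such that

$$
\Omega(s-1)\,\ln\big(s/\ell(s)\big)\ge\pi,\qquad s\ge3. \tag{8}
$$

Write $\xi\in\mathbb R^2$ in polar coordinates $(r,\vartheta)$. For $p\in\{1,2\}$ and $c\in[0,1]$, set

$$
\Phi_p(\xi,c):=r-c\,\frac{\xi_p^2}{r^2}\,\big(r-g^{-1}(r)\big).
$$

This is a convex combination of $r$ and $g^{-1}(r)$ whose weights do not depend on $r$. Hence

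$$
g^{-1}(r)\le\Phi_p\le r,\qquad \partial_r\Phi_p>0,\qquad \partial_c\Phi_p\le0. \tag{9}
$$

For $\Gamma\in[0,1]$, let $F_p(\xi,c,\Gamma)$ be the vector field

$$
\dot\vartheta=\Gamma\,\Omega(r),\qquad \dot r=-\frac{\Phi_p+\Gamma\,\Omega(r)\,\partial_\vartheta\Phi_p}{\partial_r\Phi_p}. \tag{10}
$$

If $r\le2$ or $c=0$, then $\dot r=-r$. In particular, $F_p$ is smooth at $\xi=0$. If $\Gamma=0$, then $r$ decreases in both modes. In all cases,

$$
\langle\nabla_\xi\Phi_p,F_p\rangle=-\Phi_p\qquad(\xi\ne0). \tag{11}
$$

**Proposition 1.** *Let $0<\tau_a<\zeta_\infty$. There exist $N_0,s_0,a>0$ such that, for each $r_0\ge s_0$, there is $\sigma\in\mathcal S(\tau_a,N_0)$ for which the solution of $\dot\xi=F_\sigma(\xi,1,1)$, $\xi(0)=(0,r_0)$, satisfies*
$$
a\,r_0\,\mathrm e^{at}\le|\xi(t)|\le g^{N_\sigma(t,0)+1}(r_0),\qquad t\ge0. \tag{12}
$$
*If $\tau_a<\liminf_{s\to\infty}\Theta(s)$, one can take $N_0=1$.*

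*Proof.* Let $\sigma(0)=1$ and $W(t):=\Phi_{\sigma(t)}(\xi(t),1)$, so that $W(0)=r_0$. By (11), $\dot W=-W$ between switches. By (9), $W\le r\le g(W)$, and $W^+\le g(W)$ at switches. This proves the upper bound in (12).

A *move* consists of waiting in the current mode $p$ until $\xi$ next meets the $\xi_p$-axis, and then switching. On that axis $\Phi_p=g^{-1}(r)$ and $\Phi_{3-p}=r$, so $W^+=g(W)$.

Suppose that a move starts with $W=s\ge3$. By (8), $\xi$ makes half a turn by the time $W$ has decreased to $\ell(s)$. The move therefore lasts at most $\ln(3/2)<1$, keeps $W\ge s/2$, and ends with $W\ge g(\ell(s))\ge g_0(s)$.

Fix $\tau'\in(\tau_a,\zeta_\infty)$. By (4), (6) and (7), there exist $N$ and $s_0\ge3$ such that each interval $[s,\bar\chi^N(s)]$ with $s\ge s_0$ contains a level $s'$ with $g_0(s')\ge\mathrm e^{\tau'}s'$. Choose an integer $M$ such that $L:=2N+M+1$ satisfies $M\tau'\ge L\tau_a$. Starting from $W\ge s\ge s_0$, perform the following *round*:

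1. Make $2N$ moves. By (7), they lead to $W\ge\bar\chi^N(s)\ge s'$.
2. Repeat $M$ times a move followed by a pause of length $\tau'$. Each repetition ends with $W\ge s'$.
3. Make one more move. It ends with $W\ge\mathrm e^{\tau'}s$.

A round has $L$ switches, lasts between $L\tau_a$ and $M\tau'+L$, and keeps $W\ge s/2$. Concatenating rounds gives the lower bound in (12), with $a$ independent of $r_0$. An interval of length $t$ contains at most $t/(L\tau_a)$ complete rounds and meets at most two others. Hence $\sigma\in\mathcal S(\tau_a,2L)$.

In the last case of the statement, choose $\tau_a<\tau'<\liminf\Theta$. Then $g_0(s)\ge\mathrm e^{\tau'}s$ for all large $s$. Let a round be one move followed by a pause of length $\tau_a$. Each round multiplies $W$ by at least $\mathrm e^{\tau'-\tau_a}$, and $\sigma\in\mathcal S(\tau_a,1)$. ∎

### 4.2. The Unmeasured Subsystem and the Overall Plant

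Let $\omega=(v,w,m_0,\dots,m_{15})\in\mathbb R^{18}$ obey

$$
\dot v=-5v,\qquad \dot w=-5w,\qquad \dot m_i=-6m_i+v\sin u_i, \tag{13}
$$

which we write as $\dot\omega=A(u)\omega$. Since $|\sum_i v\,m_i\sin u_i|\le4|v||m|\le4v^2+|m|^2$,

$$
\omega^\top A(u)\,\omega\le-|\omega|^2\qquad\text{for all }u. \tag{14}
$$

For $v>0$, introduce the clock $\tau:=-\frac15\ln v$, the key $\kappa:=w/v$, and the ratios $\nu_i:=m_i/v$. They satisfy

$$
\dot\tau=1,\qquad \dot\kappa=0,\qquad \dot\nu_i=-\nu_i+\sin u_i. \tag{15}
$$

Let $\mathcal C:=\{\sum_{j\ge1}\epsilon_j3^{-j}:\epsilon_j=\pm1\}$. For each $j$, the subsets of $\mathcal C$ on which $\epsilon_j=1$ and $\epsilon_j=-1$ are compact and disjoint. There is thus a smooth, compactly supported function $D_j$ which equals $\epsilon_j\pi/2$ on $\mathcal C$.

The $j$-th digit is tested during the window $|\tau-j/4|\le1/4$. It is compared with $\nu_{[j]}$, where $[j]:=j\bmod16$. The nonnegative function $b_j(\tau):=H(4\tau-j+1)-H(4\tau-j)$ is supported in this window, and $\sum_{j\ge1}b_j(\tau)=H(4\tau)$.

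We need two more smooth functions on $\mathbb R$. The first, $B$, equals $1$ on $[-3,1/4]$ and is supported in $(-7/2,1/2)$. The second, $R$, is nondecreasing and satisfies

$$
R(\tau)\ge1+\big(g^{\lceil\tau^2\rceil}(\mathrm e^\tau)\big)^2,\qquad\tau\ge0. \tag{16}
$$

For $x=(\xi,\omega)$ with $v>0$, define

$$
\Gamma(x):=H(r^2-\tau)\,H(R(\tau)-r^2)\sum_{j\ge1}b_j(\tau)\,H\big(4|\nu_{[j]}-\sin D_j(\kappa)|-1\big), \tag{17}
$$

$$
k^{(i)}(x):=H(r^2-\tau+1)\sum_{j\ge1,\ [j]=i}B(\tau-j/4)\,D_j(\kappa),\qquad 0\le i\le15. \tag{18}
$$

Set $\Gamma=0$ and $k=0$ for $v\le0$. The feedback $k=(k^{(i)})$ is used in both modes.

On a set $\{r\le\bar r\}$, both $\Gamma$ and $k$ vanish unless $-4<\tau<\bar r^2+1$. This confines $v$ to a compact subset of $(0,\infty)$, on which the sums are finite. Hence $\Gamma$ and $k$ are smooth and vanish near the origin. Clearly $0\le\Gamma\le1$.

The gradient of $\Gamma$ is bounded on $\{r\le\bar r\}$, uniformly in $\omega$. Indeed, the last factor in (17) is constant for $|\nu_{[j]}|\ge3/2$, and each $D_j$ has compact support.

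With $c(\omega):=H(2-|\omega|^2)$, put $P_p(\xi,\omega):=F_p(\xi,c(\omega),\Gamma(\xi,\omega))$. By the preceding observation, there is a smooth nondecreasing $\Lambda\ge1$, constant near zero, such that the Jacobian of $P_p$ at $(\xi,\omega)$ has norm at most $\Lambda(|\xi|)$ for $p=1,2$. The plant is

$$
\dot\xi=P_\sigma(\xi,\omega),\qquad \dot\omega=A(u)\omega,\qquad y=h(\xi):=\Lambda(|\xi|)\,\xi. \tag{19}
$$

The map $h$ is a smooth diffeomorphism of $\mathbb R^2$. With $\hat\xi:=h^{-1}(y)$, the observer is

$$
\dot z_\xi=P_\sigma(\hat\xi,z_\omega)-3\Lambda(|\hat\xi|)^2\,(z_\xi-\hat\xi),\qquad \dot z_\omega=A(u)z_\omega. \tag{20}
$$

### 4.3. Proof of Theorem 2

*Step 1 – Hypothesis (H1).* Let $\hat\xi=h^{-1}(h(\xi)+d_y)$, and write $\Lambda_1=\Lambda(|\hat\xi|)$ and $\Lambda_2=\Lambda(|\xi|)$. In the identity

$$
\langle d_y,\hat\xi-\xi\rangle=\tfrac12(\Lambda_1+\Lambda_2)\,|\hat\xi-\xi|^2+\tfrac12(\Lambda_1-\Lambda_2)\big(|\hat\xi|^2-|\xi|^2\big),
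$$

the last term is nonnegative. Thus $\max\{\Lambda_1,\Lambda_2\}\,|\hat\xi-\xi|\le2|d_y|$, and consequently

$$
|P_p(\hat\xi,z_\omega)-P_p(\xi,\omega)|\le\Lambda_1|e_\omega|+2|d_y|.
$$

Put $E:=\Lambda_1|e_\xi|\ge|e_\xi|$. From (14) and (20),

$$
\tfrac12\tfrac{d}{dt}|e|^2\le-3E^2+E|e_\omega|+8E|d_y|-|e_\omega|^2\le-\tfrac12E^2-\tfrac12|e_\omega|^2+8|d_y|^2 .
$$

Hence $\dot V_o\le-V_o+16|d_y|^2$ in both modes.

*Step 2 – Hypothesis (H2).* Define

$$
\varrho(x):=\Big(r^4+\max\{|\omega|^2-r^2,0\}^2\Big)^{1/4},\qquad W_p(x):=\varrho(x)-\big(r-\Phi_p(\xi,c(\omega))\big).
$$

The function $\varrho$ is positive definite, homogeneous of degree one, and $C^1$ away from the origin. The subtracted term is smooth, and it vanishes if $r\le2$ or $|\omega|^2\ge2$.

On the set $|\omega|<r$, we have $\varrho=r$ and $W_p=\Phi_p$. By (14), $c(\omega)$ is nondecreasing along solutions. So (9) and (11) give $\dot W_p\le-W_p$.

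Near a nonzero point with $|\omega|\ge r$, either $r<2$ or $|\omega|^2>2$. There $W_p=\varrho$ and $\frac d{dt}r^2=-2r^2$. Then (14) gives $\frac d{dt}\varrho^4\le-4\varrho^4$, and again $\dot W_p\le-W_p$.

In both regions $g^{-1}(\varrho)\le W_p\le\varrho$, so that $W_q\le g(W_p)\le\bar\chi(W_p)$. Now set $V_{c,p}:=\varphi^{-1}(W_p)$. This function is positive definite and radially unbounded. It is $C^1$, because near the origin it is a multiple of $\varrho^{c_0+2}$. For every input,

$$
\dot V_{c,p}\le-\psi_1(V_{c,p})\le-\psi(V_{c,p}),\qquad V_{c,q}\le\chi(V_{c,p}).
$$

*Step 3 – Hypothesis (H3).* Let $u=k(x)$, let $\sigma$ be arbitrary, and let $|x(0)|\le\rho$. By (14), $|\omega(t)|\le\rho\,\mathrm e^{-t}$. We claim that $\Gamma(x(t))=0$ for all $t\ge T:=5\rho^2+\rho+3$.

The function $\Gamma$ vanishes on the sets $\{v\le0\}$ and $\{v>0,\ r^2\le\tau\}$. Both sets are forward invariant, the second because $r$ does not increase there while $\dot\tau=1$. If $x(0)$ lies in one of them, the claim holds and $r\le\rho$ at all times.

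Otherwise $\tau(0)<\rho^2$, so $|\nu_i(0)|\le\rho\,\mathrm e^{5\rho^2}$. By (15), $|\nu_i(t)|\le2$ for $t\ge T-3$. Suppose that $\Gamma(x(t))\ne0$ for some $t\ge T$. Then $r^2>\tau$ on $[0,t]$, so the first factor in (18) equals one on this interval.

Take any $j$ with $b_j(\tau(t))\ne0$. On $[t-11/4,t]$ we have $\tau-j/4\in[-3,1/4]$. The translates of $B$ in (18) have disjoint supports, so $u_{[j]}=D_j(\kappa)$ throughout this interval. Therefore

$$
|\nu_{[j]}(t)-\sin D_j(\kappa)|\le3\,\mathrm e^{-11/4}<\tfrac14 .
$$

All terms in (17) vanish, which is a contradiction. The claim follows.

Still in the case $\tau(0)<\rho^2$, the second factor in (17) vanishes on $[0,T]$ whenever $r^2\ge R(\rho^2+T)$. In all cases, therefore, $r^2\le\max\{\rho^2,R(\rho^2+T)\}$ at all times. On this compact range, (10) with $\Gamma=0$ gives $\dot r\le-\lambda_\rho r$ for $t\ge T$, where $\lambda_\rho>0$ depends only on $\rho$. Finally, if $\rho\le2$, then $\dot r=-r$ and $|x(t)|\le\rho\,\mathrm e^{-t}$.

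The origin is thus stable and attractive, and solutions are bounded, uniformly in $\sigma$ and over bounded sets of initial states. This is (H3), and part (i) is proved.

*Step 4 – The unavoidable output.* Let $\tau_a<\zeta_\infty$. Apply Proposition 1 with $r_0=\mathrm e^{\tau_0}$, and call the resulting signal and solution $\sigma$ and $\xi^*$. Since $a$ and $N_0$ do not depend on $r_0$, we can take $\tau_0\ge\max\{1,\ln s_0\}$ so large that, for all $t\ge0$,

$$
a^2\mathrm e^{2\tau_0+2at}\ge\tau_0+t+1,\qquad N_0+1+t/\tau_a\le(\tau_0+t)^2 .
$$

By (12) and (16),

$$
\tau_0+t+1\le|\xi^*(t)|^2\le R(\tau_0+t)-1 . \tag{21}
$$

Put $y^*:=h(\xi^*)$, so that $|y^*(t)|\to\infty$. Let $X_0$ be the compact set of states with

$$
\xi=\xi^*(0),\qquad v=\mathrm e^{-5\tau_0},\qquad w/v\in\mathcal C,\qquad m=0 .
$$

Let $u$ be any measurable input. The solution $\nu$ of (15) with $\nu(0)=0$ does not depend on the key. Extend it by zero to negative times. Each component is bounded by $1$ and is $2$-Lipschitz. For every $j\ge1$, choose $\epsilon_j\in\{-1,1\}$ such that

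$$
|\nu_{[j]}(j/4-\tau_0)-\epsilon_j|\ge1 .
$$

Let $\kappa:=\sum_j\epsilon_j3^{-j}$, and let $\omega$ solve (13) from the corresponding point of $X_0$. Then $\sin D_j(\kappa)=\epsilon_j$, and $|\nu_{[j]}(t)-\epsilon_j|\ge1/2$ whenever $b_j(\tau_0+t)\ne0$. The sum in (17) therefore equals one.

By (21), the other two factors of (17) also equal one along $(\xi^*,\omega)$. Moreover $|\omega|\le1$, so $c(\omega)=1$. It follows that $P_\sigma(\xi^*,\omega)=F_\sigma(\xi^*,1,1)$. Hence $(\xi^*,\omega)$ is the solution of (19) for this input and initial state, and its output is $y^*$. ∎

## 5. A Polynomial Example

The construction above relies on non-analytic cutoff functions. If small disturbances are allowed, a similar obstruction occurs for the following polynomial plant, with output $y=(\xi_1,\xi_2)$:

$$
p=1:\ \begin{cases}\dot\xi_1=-\xi_1+\xi_2\\ \dot\xi_2=-\xi_2\\ \dot w=-w+u\end{cases}
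\qquad\qquad
p=2:\ \begin{cases}\dot\xi_1=-\xi_1\\ \dot\xi_2=-\xi_2+w\,\xi_1^4+d\\ \dot w=-w.\end{cases} \tag{22}
$$

Take $u=-(3+\xi_2^2)w$ and $U:=|\xi_1|+2|\xi_2|+4|w|(1+\xi_1^4)$. Since $4|\xi_1|^3\le3(1+\xi_1^4)$ and $3|\xi_2|\le3+\xi_2^2$, the last term of $U$ decays at least at unit rate in both modes. It follows that $\dot U\le-U/2+2|d|$ almost everywhere. The state feedback loop is thus ISS under arbitrary switching.

A copy of the $w$-equation is a reduced-order observer, and its error obeys $\dot e=-e$ in both modes. (We do not claim the full-order property (H1) for this plant.) With $u=-(3+\xi_2^2)(w+e)$, each fixed mode is a cascade of scalar ISS systems, and is therefore ISS with respect to $(e,d)$.

**Proposition 2.** *Let $T>0$ and $\delta\in(0,1]$, and let $\sigma$ start in mode 2 and switch every $T$ time units. There exists $\xi(0)$ with the following property. For every causal output feedback which generates locally integrable inputs on $[0,\infty)$, some $w(0)\in[0,\delta]$ and some disturbance with $|d(t)|\le\delta\mathrm e^{-t}$ give an unbounded closed-loop solution of (22).*

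The exponent four and the recursion below come from discrete-time adaptive control (Guo, 1997; Li and Xie, 2006). What the example adds is that switching creates this limitation in continuous time, since $u$ acts only in mode 1 and $w$ affects the output only in mode 2.

*Proof.* Let $t_k:=2kT$, $a_k:=|\xi_1(t_k)|$ and $a_{-1}:=1$. We construct nested closed intervals $I_k$ of length $l_k$, starting from $I_0=[0,\delta]$. All values $w(0)\in I_k$ will produce, with suitable disturbances, the same output on $[0,t_k]$. By causality, they also produce the same input there.

If $d=0$ on $[t_k,t_{k+1}]$, then $\xi_1(t_{k+1})$ does not depend on the input after $t_k$. It is an affine function of $w(0)\in I_k$ with slope $c_T\,\mathrm e^{-t_k}a_k^4$, where $c_T:=T\mathrm e^{-2T}(1-\mathrm e^{-4T})/4$. One endpoint $w^*$ of $I_k$ therefore gives

$$
a_{k+1}\ge\tfrac12\,c_T\,\mathrm e^{-t_k}\,l_k\,a_k^4 .
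$$

Let $I_{k+1}\subset I_k$ have endpoint $w^*$ and length $\min\{l_k,\delta a_k^{-4}\}$. For $w(0)\in I_{k+1}$, take $d(t)=\mathrm e^{-t}(w^*-w(0))\,\xi_1(t)^4$ on $[t_k,t_k+T)$, and $d=0$ on the rest of the period. This disturbance satisfies the required bound and reproduces the output obtained with $w^*$.

Put $L_k:=\ln a_k$ and $Y_k:=L_k-2L_{k-1}$. As long as the $a_k$ are nondecreasing, we have $l_k=\delta a_{k-1}^{-4}$, and hence

$$
Y_{k+1}\ge2Y_k-C(k+1)
$$

for a constant $C>0$ depending only on $T$ and $\delta$. Choose $\xi(0)=(\mathrm e^{2C},0)$. By induction, $Y_k\ge C(k+2)$, so $L_k\ge2L_{k-1}$ for all $k$. Any $w(0)\in\bigcap_kI_k$ thus gives an unbounded solution. ∎

## 6. Conclusion

This article considered switched nonlinear plants whose state feedback and observer each work under arbitrary switching, and whose modes are ISS with respect to measurement errors. For this class, the bound of Zhang and Tanwani can be lowered from $\zeta^*$ to $\zeta_\infty$. In the worst case, no deterministic output feedback lowers it further, so the observer-based structure is already optimal.

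The boundary case $\tau_a=\zeta_\infty$ has not been addressed, and Theorem 1 does not provide a uniform lower bound on the inter-sampling times. It would also be of interest to determine the threshold for globally Lipschitz plants and for randomized controllers, to which Theorem 2 does not apply.
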